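\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{changepage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\List}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Accuracy Barriers for Learning Finite Mean Field Control Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Abstract}}
\begin{adjustwidth}{50pt}{50pt}
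A Mean Field Control Game (MFCG) is played by infinitely many large groups whose members cooperate. We ask how accurately it can be solved under the hypotheses of the three-timescale Q-learning analysis of \cite{AFLZ}. Our models have a finite state space $\X$, finitely many actions, Lipschitz costs, and a transition kernel that is independent of the distributions and at least $\theta/|\X|$. Let $\ell$ and $g$ be $2(1-\theta)$ times the Lipschitz constants of the cost in the local and in the global distribution. Under those hypotheses, the policy extracted from the limit of the algorithm has normalized exploitability at most $\ell+o(1)$ as the soft-min parameter grows, and the constant $\ell$ cannot be lowered. In particular the limit need not be a solution, contrary to Theorem 4.16 of that paper. On the same class, every algorithm needs exponentially many cost evaluations in $|\X|$ to get below $(1-\eta)\ell$. If exact best responses are available, and the purely competitive and purely cooperative problems are solved for free, the barrier is exactly $\min(\ell,g)$. A policy with that accuracy always exists. Yet, for costs given by polynomial-time programs, it is $\Sigma_2^p$-hard to tell models with a pure solution from models in which no policy gets below $(1-\eta)\min(\ell,g)$. The lower bounds hold for every discount factor and all $\theta,\eta\in(0,1)$, given enough states and actions.
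\end{adjustwidth}

\section{Introduction}

\subsection{Background}

Mean field games (MFG) describe Nash equilibria of large populations \cite{LL,HMC}, and mean field control (MFC) describes their social optima. Mean field control games, introduced in \cite{ADFLL}, combine the two. Each group optimizes jointly, taking into account its effect on its own \emph{local} distribution, and treats the \emph{global} distribution of all the groups as given.

Multiscale Q-learning for MFG and MFC was proposed in \cite{AFL} and analyzed in \cite{AFLZ23,ALWX}. For MFCG, Angiuli, Fouque, Lauri\`ere and Zhang \cite{AFLZ} study an algorithm with a slow global distribution, a Q-table, and one fast local distribution for each state-action pair. Their hypotheses are that the limiting differential equations are globally stable, that the action gap stays positive, and that the MFCG has a unique solution, which is pure. We call such a model \emph{regular}. Their Theorem 4.16 asserts that, in a regular model, the limit of the algorithm yields the solution. (All our references to that paper are to its 2024 arXiv version.)

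We determine what can be guaranteed on regular models, by this algorithm and by others. We take kernels that do not depend on the distributions and satisfy $p\ge\theta/|\X|$. Accuracy is measured by exploitability, the largest saving in normalized discounted cost that a group can obtain by deviating. The answers involve two numbers,
\[
\ell=2(1-\theta)L_f^{loc},\qquad g=2(1-\theta)L_f^{glob},
\]
where $L_f^{loc}$ and $L_f^{glob}$ are the $L^1$ Lipschitz constants of the cost. Fix any $\eta\in(0,1)$, and allow sufficiently many states and actions.
\begin{enumerate}
\item \emph{The worst-case exploitability of the three-timescale algorithm on regular models is exactly $\ell$}, in the limit of a large soft-min parameter (Theorems \ref{th:algo} and \ref{th:local}). Theorem 4.16 of \cite{AFLZ} is therefore false. The MFG equilibrium, which ignores cooperation, has the same guarantee. No other algorithm gets below $(1-\eta)\ell$ on all regular models without evaluating the cost at $e^{c|\X|}$ pairs of distributions.

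\item \emph{Solving the two fast timescales perfectly leaves the barrier $\min(\ell,g)$} (Theorem \ref{th:slice}). The better of the MFG equilibrium and the social optimum achieves this value. Suppose that an algorithm knows both, and receives the whole control problem of a group at each global distribution it tries. It still needs $e^{c|\X|}$ global distributions to get below $(1-\eta)\min(\ell,g)$ on regular models.

\item \emph{The second barrier lies at the second level of the polynomial hierarchy} (Theorem \ref{th:complexity}). For costs given by polynomial-time programs, it is $\Sigma_2^p$-hard to distinguish minimal exploitability $0$ from minimal exploitability at least $(1-\eta)\min(\ell,g)$. Since the minimal exploitability never exceeds $\min(\ell,g)$, this gap is optimal. An NP oracle solves MFG and MFC problems approximately, but it does not cross this barrier on regular models unless the hierarchy collapses.
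\end{enumerate}

The closest lower bounds concern the two pure problems. In \cite[Theorem F.9]{HHK}, finite-horizon MFC with distribution-dependent dynamics is shown to need exponentially many queries at accuracies that are small compared with the Lipschitz constant. In \cite{YGH}, computing an approximate equilibrium of a Lipschitz MFG is shown to be PPAD-complete. Our bounds locate the exact constant at which hardness begins, they hold under the stability and uniqueness hypotheses, and they separate MFCG from both pure problems. The failure of dynamic programming for the ordinary state-action Q-function in MFC was exhibited in \cite{GGWX}. The optimality conditions of \cite{CLSY} contain the terms through which a group accounts for its own distribution.

Several ideas in the proofs come from elsewhere. Hiding a bump in a Lipschitz function is classical, and is also the method of \cite{HHK}. Error-correcting codes are used in \cite{Rub} to embed discrete problems in Lipschitz maps. Existence of equilibria is known to be $\Sigma_2^p$-complete for pure strategies in circuit games \cite{SV} and, in approximate form, for games with imperfect recall \cite{TZO}. As in such reductions, an equilibrium encodes a claim and a deviation encodes its refutation. The additional difficulty here is to lose nothing in either Lipschitz constant, against all randomized policies, while keeping the learning dynamics globally stable.

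The lower bounds apply a fortiori to the larger class of \cite{AFLZ}, in which the kernel may depend on the distributions. We do not prove upper bounds for that class. The costs that give the sharp query and computational bounds are built from codes, so these are worst-case results. Section \ref{sec:affine} gives what we can prove for affine costs.

\subsection{Structure of the Paper}

Section \ref{sec:model} defines the model and exploitability. Section \ref{sec:algos} recalls the three-timescale algorithm and describes three stronger kinds of access to the model. In Section \ref{sec:main} we prove the upper bounds, construct the hard models, and then prove a lower bound for each kind of access in turn. Section \ref{sec:affine} contains three examples with affine costs. The stability of the hard models and a lemma on codes are proved in the appendices.

\section{Model and MFCG Formulation}\label{sec:model}

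\subsection{Model and Notations}

Fix $\gamma,\theta\in(0,1)$. A \emph{model} consists of finite sets $\X$ and $\A$, an initial law $\mu_{\rm in}$, a kernel $p(x'|x,a)$ and a cost $f(x,a,\mu,\nu)$. Here $\mu$ is the global distribution and $\nu$ the local one. Both lie in the simplex $\Delta^{|\X|}$ of probability vectors on $\X$. We write $U$ for the uniform law on $\X$, and $f(\mu,\nu)$ for the vector $f(\cdot,\cdot,\mu,\nu)$.

\begin{definition}\label{def:class}
For $\ell,g\ge0$, a model belongs to $\M(\ell,g)$ if $p\ge\theta/|\X|$ and, for all $\mu,\mu',\nu,\nu'$,
\[
\|f(\mu,\nu)-f(\mu',\nu')\|_\infty\le\frac{g\|\mu-\mu'\|_1+\ell\|\nu-\nu'\|_1}{2(1-\theta)}.
\]
\end{definition}

Such a model satisfies Assumptions 4.1 and 4.5 of \cite{AFLZ}, with $L_p^{loc}=L_p^{glob}=0$ and $|\X|c_{min}\ge\theta$.

A policy is a map $\pi:\X\to\Delta^{|\A|}$. Its transition matrix has the form $P^\pi(x,\cdot)=\theta U+(1-\theta)\bar P^\pi(x,\cdot)$ with $\bar P^\pi$ stochastic. Its limiting distribution $\nu^\pi$ is the unique solution of
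\begin{equation}\label{eq:stat}
\nu^\pi=\theta U+(1-\theta)\nu^\pi\bar P^\pi .
\end{equation}
Thus $\|\nu^\pi-\nu^{\pi'}\|_1\le2(1-\theta)$, which explains our normalization. \emph{Replacing one limiting distribution by another changes the cost by at most $\ell$ in the local argument and by at most $g$ in the global argument.} Subtracting two instances of \eqref{eq:stat} gives
\[
\nu^\pi-\nu^{\pi'}=(1-\theta)\big[(\nu^\pi-\nu^{\pi'})\bar P^{\pi'}+\nu^\pi(\bar P^\pi-\bar P^{\pi'})\big],
\]
and therefore
\begin{equation}\label{eq:perturb}
\|\nu^\pi-\nu^{\pi'}\|_1\le\frac{1-\theta}{\theta}\sum_x\nu^\pi(x)\|\pi(x)-\pi'(x)\|_1 .
\end{equation}

The discounted occupation measure of $\pi$, started from $X_0\sim\mu_{\rm in}$, is
\[
d^\pi(x,a)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P(X_n=x,A_n=a).
\]
We write $d^\pi(x)$ for its first marginal.

\subsection{Solutions and Exploitability}

A group that uses $\pi$ against the global distribution $\mu$ pays
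\[
J(\pi;\mu)=\langle d^\pi,f(\mu,\nu^\pi)\rangle .
\]
This is $1-\gamma$ times the value function in \cite[Definition 2.1]{AFLZ}.

\begin{definition}
The exploitability of $\pi$ is
\[
\E(\pi)=J(\pi;\nu^\pi)-\min_{\pi'}J(\pi';\nu^\pi).
\]
A policy is a solution if $\E(\pi)=0$.
\end{definition}

The MFCG solutions of \cite{AFLZ} are exactly the pairs $(\pi,\nu^\pi)$ with $\E(\pi)=0$.

The two pure problems depend only on the \emph{diagonal} $\mu\mapsto f(\mu,\mu)$. Put
\[
S(\pi)=\langle d^\pi,f(\nu^\pi,\nu^\pi)\rangle,\qquad
G(\pi)=S(\pi)-\min_{\pi'}\langle d^{\pi'},f(\nu^\pi,\nu^\pi)\rangle .
\]
A \emph{social optimum} is a minimizer of $S$, and an \emph{MFG equilibrium} is a zero of $G$.

\section{Algorithms and Access to the Model}\label{sec:algos}

\subsection{Idealized Three-timescale Algorithm}

For $\phi>0$, let $\pi_Q(a|x)\propto e^{-\phi Q(x,a)}$ be the soft-min policy of a table $Q$. Let $\pi_Q^{x,a}$ be the policy that plays $a$ at $x$ and follows $\pi_Q$ elsewhere, and let $\nu_Q^{x,a}$ be its limiting distribution.

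The algorithm of \cite{AFLZ} tracks the distributions $\nu_Q^{x,a}$ on its fastest timescale. On the middle timescale $\mu$ is frozen, and the table follows
\begin{equation}\label{eq:odeQ}
\dot Q_t(x,a)=f(x,a,\mu,\nu^{x,a}_{Q_t})+\gamma\sum_{x'}p(x'|x,a)\min_{a'}Q_t(x',a')-Q_t(x,a).
\end{equation}
If \eqref{eq:odeQ} has a globally asymptotically stable equilibrium (GASE) $Q^\phi_\mu$, with soft-min policy $\pi^\phi_\mu$, the slowest timescale follows
\begin{equation}\label{eq:odemu}
\dot\mu_t=\mu_tP^{\pi^\phi_{\mu_t}}-\mu_t .
\end{equation}

\begin{definition}\label{def:regular}
A model is regular if the following conditions hold.
\begin{enumerate}
\item[(R1)] For every $\phi>0$ and every $\mu$, equation \eqref{eq:odeQ} has a GASE $Q_\mu^\phi$.
\item[(R2)] For every $\phi>0$, equation \eqref{eq:odemu} has a GASE $\mu^\phi$. We write $Q^\phi=Q^\phi_{\mu^\phi}$.
\item[(R3)] $\liminf_{\phi\to\infty}\delta(\phi)>0$, where $\delta(\phi)$ is the minimum over $x$ of the difference between the two smallest entries of $Q^\phi(x,\cdot)$.
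\item[(R4)] There is exactly one solution, and it is a pure policy.
\end{enumerate}
The output of the algorithm is the greedy policy $\alpha^\phi(x)=\arg\min_aQ^\phi(x,a)$.
\end{definition}

Conditions (R1), (R2) and (R4) are Assumptions 4.7, 4.8 and 4.11 of \cite{AFLZ}. Condition (R3) is the gap condition of their Theorem 4.16, with ties excluded so that $\alpha^\phi$ is well defined. Their only other hypothesis concerns the learning rates. Their Theorem 4.10 identifies $(\mu^\phi,Q^\phi)$ as the limit of the iterations, and their Theorem 4.16 says that $\alpha^\phi$ is the solution for large $\phi$. It is this last statement that fails.

\subsection{Point Queries and Slice Queries}

In our query bounds the algorithm knows $\gamma$, $p$ and $\mu_{\rm in}$. It may be adaptive and randomized, it has unlimited computing power, and it returns a policy. It learns about $f$ in one of two ways.
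\begin{itemize}
\item A \emph{point query} at $(\mu,\nu)$ returns the vector $f(\mu,\nu)$ exactly. One step of any of the algorithms of \cite{AFLZ} can be simulated with at most $|\X||\A|$ point queries.
\item A \emph{slice query} at $\mu$ returns the whole function $\nu\mapsto f(\mu,\nu)$. It determines $J(\cdot\,;\mu)$ and all best responses to $\mu$, which is what the two fast timescales are meant to compute.
\end{itemize}

\subsection{Explicit Models}

In our computational bounds nothing is hidden. An \emph{explicit model} is given by rational tables for $p$ and $\mu_{\rm in}$, together with a program that computes $f$ exactly at rational arguments. All the programs we construct run within one polynomial bound in the size of the model and of the arguments. Our statements refer to programs obeying that bound.

\section{Accuracy: Upper and Lower Bounds}\label{sec:main}

\subsection{What Can Be Achieved}

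We start with the two pure problems.

\begin{proposition}\label{prop:pure}
In every model of $\M(\ell,g)$ and for every policy $\pi$,
\[
\E(\pi)\le\ell+G(\pi),\qquad \E(\pi)\le g+S(\pi)-\min S .
\]
MFG equilibria and social optima exist. Hence $\min_\pi\E(\pi)\le\min(\ell,g)$.
\end{proposition}
\begin{proof}
We have $J(\pi';\nu^\pi)=\langle d^{\pi'},f(\nu^\pi,\nu^{\pi'})\rangle$. Changing the local argument shows that this is at least $\langle d^{\pi'},f(\nu^\pi,\nu^\pi)\rangle-\ell$. Changing the global argument shows that it is at least $S(\pi')-g$. Both inequalities follow.

The function $S$ is continuous on the compact set of policies, so it has a minimizer. Associate with $\pi$ the set of policies supported, at each state, on the optimal actions of the Markov decision process with cost $f(\nu^\pi,\nu^\pi)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is a zero of $G$.
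\end{proof}

The next theorem is the guarantee that replaces \cite[Theorem 4.16]{AFLZ} in our setting.

\begin{theorem}\label{th:algo}
Suppose that a model of $\M(\ell,g)$ satisfies (R1) and (R2). Whenever $\delta(\phi)>0$,
\[
\E(\alpha^\phi)\le\ell+\frac{(\ell+2g)|\A|}{\theta}\,e^{-\phi\delta(\phi)} .
\]
In particular, $\limsup_{\phi\to\infty}\E(\alpha^\phi)\le\ell$ in every regular model of $\M(\ell,g)$.
\end{theorem}
\begin{proof}
Write $Q=Q^\phi$, $\alpha=\alpha^\phi$ and $\epsilon=|\A|e^{-\phi\delta(\phi)}/\theta$. By \eqref{eq:odemu}, $\mu^\phi=\nu^{\pi_Q}$. At every state, $\pi_Q$ is within $2\theta\epsilon$ of $\alpha$ in $L^1$, and so is $\pi_Q^{x,\alpha(x)}$ for every $x$. By \eqref{eq:perturb}, the distributions $\mu^\phi$ and $\nu_Q^{x,\alpha(x)}$ are within $2(1-\theta)\epsilon$ of $\nu^\alpha$.

Put $C(x,a)=f(x,a,\mu^\phi,\nu_Q^{x,a})$. Since $Q$ is an equilibrium of \eqref{eq:odeQ}, it solves the ordinary Bellman equation for the cost $C$. So $\alpha$ minimizes $\pi\mapsto\langle d^\pi,C\rangle$. For every $\pi'$,
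\[
J(\alpha;\nu^\alpha)-(\ell+g)\epsilon\le\langle d^\alpha,C\rangle\le\langle d^{\pi'},C\rangle\le J(\pi';\nu^\alpha)+\ell+g\epsilon .\qedhere
\]
\end{proof}

We also record what a small number of queries achieves. No stability assumption is needed.

\begin{proposition}\label{prop:few}
Consider a model of $\M(\ell,g)$ and an integer $T\ge1$.
\begin{enumerate}
\item With $T+1$ slice queries one can find a policy with $\E\le g(1+1/T)$.
\item Given $B\ge\|f\|_\infty$, with $T$ point queries one can find a policy with
\[
\E\le\ell+g+\frac{B}{1-\gamma}\sqrt{\frac{2\ln|\A|}{T}} .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
1. Start from any $\pi_0$. Let $\pi_{n+1}$ be a best response to $\nu^{\pi_n}$, and put $v_n=J(\pi_{n+1};\nu^{\pi_n})$. For $n\ge1$ we have $J(\pi_n;\nu^{\pi_n})\le v_{n-1}+g$, so $\E(\pi_n)\le g+v_{n-1}-v_n$. Since $v_0-v_T\le g$, the sum of $\E(\pi_1),\dots,\E(\pi_T)$ is at most $(T+1)g$. The slices at $\nu^{\pi_0},\dots,\nu^{\pi_T}$ determine these numbers, and we return the best policy.

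2. We use the exponential weights scheme of \cite{EKM}. Let $\pi_1$ be uniform, and let $C_n=f(\nu^{\pi_n},\nu^{\pi_n})$. Let $Q_n$ be the action-value function of $\pi_n$ for the cost $C_n$, so that $\|Q_n\|_\infty\le B/(1-\gamma)$. Let $\pi_{n+1}$ be a soft-min policy of $Q_1+\dots+Q_n$. The performance difference identity \cite{KL} reads
\[
\langle d^{\pi_n}-d^{\pi'},C_n\rangle=\sum_xd^{\pi'}(x)\,\langle\pi_n(x)-\pi'(x),Q_n(x,\cdot)\rangle .
\]
With a suitably tuned parameter, exponential weights has regret at most $b\sqrt{(T/2)\ln|\A|}$ over $T$ rounds with losses in an interval of length $b$ \cite[Theorem 2.2]{CBL}. Applying this at each state gives, for every $\pi'$,
\[
\frac1T\sum_{n=1}^TS(\pi_n)\le\frac1T\sum_{n=1}^T\langle d^{\pi'},C_n\rangle+\frac{B}{1-\gamma}\sqrt{\frac{2\ln|\A|}{T}} .
\]
Return the iterate $\hat\pi$ with the smallest value $S(\pi_n)=\langle d^{\pi_n},C_n\rangle$. The claim follows because $\langle d^{\pi'},C_n\rangle\le J(\pi';\nu^{\hat\pi})+\ell+g$ for every $n$.
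\end{proof}

\subsection{Coded Models}\label{sec:coded}

In the hard models, the limiting distribution records the policy. A group earns a bonus when this record is close to certain codewords. A change of action at one state barely moves the record, so the local populations of the algorithm never find the bonus.

Given $\eta\in(0,1)$, set
\[
\tau=\min\Big\{\frac\eta3,\frac18\Big\},\qquad
\kappa=\frac{\theta\tau}{2},\qquad
k=\Big\lceil\frac{2}{(1-\theta)\tau}\Big\rceil,\qquad
m_0=\frac{12}{\kappa\theta(1-\gamma)} .
\]

\begin{assumption}\label{as:code}
The integers $m$ and $q$ satisfy $m\ge m_0$ and $q\ge\tau^{-2}$. Any two distinct words of the code $\W\subset\{1,\dots,q\}^{\mathbb Z_m}$ agree in at most $m/k^2$ positions.
\end{assumption}

Take $\A=\{0,1,\dots,q\}$, $\X=\mathbb Z_m\times\A$, $\mu_{\rm in}=U$ and
\[
p(\cdot\,|(i,j),a)=\theta U+(1-\theta)\,\delta_{(i+1,a)} .
\]
A word $w\in\W$ defines the pure policy $\alpha_w(i,j)=w_{i+1}$, which never plays $0$. For any $\nu\in\Delta^{|\X|}$, define
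\[
\hat\nu(x)=\min\Big\{\frac1m,\frac{(\nu(x)-\theta/|\X|)_+}{1-\theta}\Big\},\qquad
s_w(\nu)=\sum_{i\in\mathbb Z_m}\hat\nu(i,w_i),\qquad
t_w(\nu)=(s_w(\nu)-\tau)_+ .
\]
We call $s_w\in[0,1]$ the \emph{overlap} with $w$. The \emph{list} of $\nu$ is $\List(\nu)=\{w\in\W:t_w(\nu)>0\}$. Finally, let $u(\pi)=\sum_xd^\pi(x,0)$ be the discounted frequency of action $0$.

\begin{lemma}\label{lem:overlap}
Under Assumption \ref{as:code}, the following hold for all distributions $\nu,\nu'$, all policies $\pi$ and all distinct $w,w'\in\W$.
\begin{enumerate}
\item[(a)] $|s_w(\nu)-s_w(\nu')|\le\|\nu-\nu'\|_1/(2(1-\theta))$.
\item[(b)] $\nu^\pi(x)\le1/m$ for all $x$, and $s_w(\nu^\pi)=\sum_x\nu^\pi(x)\pi(\alpha_w(x)|x)$. In particular, $s_w(\nu^\pi)=1$ if and only if $\pi=\alpha_w$.
\item[(c)] $s_w(\nu^\pi)+s_{w'}(\nu^\pi)\le1+\tau$.
\item[(d)] $|\List(\nu)|<k$.
\item[(e)] $\kappa u(\pi)\le\frac\tau2\big(1-s_w(\nu^\pi)\big)$.
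\item[(f)] $1-\tau-t_w(\nu)\ge(1-\tau)\big(1-s_w(\nu)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:overlap}.
\end{proof}

\begin{definition}\label{def:bonus}
A bonus is a function $h:\Delta^{|\X|}\times\Delta^{|\X|}\to[0,1]$ that is Lipschitz with constant $1/(2(1-\theta))$ in each argument and satisfies $h(\mu,\nu)=0$ whenever $\List(\nu)=\emptyset$. The associated coded model has the cost
\[
f(x,a,\mu,\nu)=\kappa\,\mathbf 1_{\{a\ne0\}}-h(\mu,\nu).
\]
\end{definition}

A coded model belongs to $\M(1,1)$, and
\begin{equation}\label{eq:J}
J(\pi;\mu)=\kappa-\kappa u(\pi)-h(\mu,\nu^\pi).
\end{equation}
Its only MFG equilibrium is the policy that always plays $0$, because $h$ does not depend on $(x,a)$ and every state has positive weight.

\begin{proposition}\label{prop:gase}
Under Assumption \ref{as:code}, every coded model satisfies (R1), (R2) and (R3). For all $\phi>0$ and all $\mu$,
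\[
Q^\phi_\mu(x,a)=\kappa\,\mathbf 1_{\{a\ne0\}},\qquad\delta(\phi)=\kappa,\qquad\alpha^\phi\equiv0 .
\]
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:gase}.
\end{proof}

Multiplying the cost by $\lambda>0$ multiplies $J$, $\E$, the Lipschitz constants and the Q-tables by $\lambda$, and rescales $\phi$. It preserves regularity. We therefore carry out the proofs below with $\ell=1$, or with $\min(\ell,g)=1$.

For the query bounds we take $q=2k^2$. By Chernoff's bound, a uniformly random word agrees with a fixed word in more than $2m/q=m/k^2$ positions with probability at most $e^{-m/(3q)}$. Choosing words greedily therefore gives, for every $m\ge m_0$, a code that satisfies Assumption \ref{as:code} and has size
\begin{equation}\label{eq:size}
|\W|\ge e^{m/(3q)} .
\end{equation}
The action set is then fixed, and $|\X|=(q+1)m$.

\subsection{The Barrier for Point Queries}

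\begin{theorem}\label{th:local}
Let $\gamma,\theta,\eta\in(0,1)$ and $\ell>0$. There are a constant $c>0$ and an action set with the following property. For arbitrarily large state spaces, there is a finite family of regular models in $\M(\ell,0)$, with common $p$ and $\mu_{\rm in}$ and with $\|f\|_\infty\le\ell$, such that:
\begin{enumerate}
\item For every $\phi>0$, all the models have the same limit $(\mu^\phi,Q^\phi)$. In each of them, $\alpha^\phi$ is the unique MFG equilibrium and $\E(\alpha^\phi)\ge(1-\eta)\ell$.
\item On a uniformly random model of the family, any algorithm that makes at most $e^{c|\X|}$ point queries returns a policy with $\E<(1-\eta)\ell$ with probability at most $e^{-c|\X|}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the code of \eqref{eq:size}. For $w\in\W$, let model $w$ have the bonus $h(\mu,\nu)=t_w(\nu)$. It belongs to $\M(1,0)$ by Lemma \ref{lem:overlap}(a). By \eqref{eq:J} and parts (e) and (f) of the lemma,
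\[
J(\pi;\mu)-J(\alpha_w;\mu)=1-\tau-t_w(\nu^\pi)-\kappa u(\pi)\ge\big(1-\tfrac32\tau\big)\big(1-s_w(\nu^\pi)\big).
\]
By part (b), $\alpha_w$ is the unique best response to every $\mu$, and hence the unique solution. With Proposition \ref{prop:gase}, the model is regular. The same inequality gives
\begin{equation}\label{eq:miss}
w\notin\List(\nu^\pi)\quad\Longrightarrow\quad\E(\pi)\ge1-3\tau\ge1-\eta .
\end{equation}
The policy $\alpha^\phi\equiv0$ has overlap $0$ with every word, so the first claim follows.

For the second claim, fix the random choices of the algorithm and run it on the model with $h=0$. Let $(\mu_1,\nu_1),\dots,(\mu_T,\nu_T)$ be its queries and $\hat\pi$ its output. By Lemma \ref{lem:overlap}(d), the set
\[
\List(\nu_1)\cup\dots\cup\List(\nu_T)\cup\List(\nu^{\hat\pi})
\]
has at most $k(T+1)$ elements. If $w$ is outside this set, model $w$ gives the same answers. The algorithm then returns $\hat\pi$, and \eqref{eq:miss} applies. So the probability of success is at most $k(T+1)/|\W|$. By \eqref{eq:size}, this is at most $e^{-c|\X|}$ for $T\le e^{c|\X|}$, when $c$ is small and $m$ is large.
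\end{proof}

Since $\M(\ell,0)\subset\M(\ell,g)$, Theorems \ref{th:algo} and \ref{th:local} show that, for every $g\ge0$, the supremum of $\limsup_{\phi\to\infty}\E(\alpha^\phi)$ over the regular models of $\M(\ell,g)$ equals $\ell$. The algorithm in part 2 may know the family, so giving it the limit of Q-learning or the MFG equilibrium does not help.

\subsection{The Barrier for Slice Queries}

One slice query solves the preceding models. We now build models in which a best response shows that the current global distribution is wrong, without indicating where the solution is.

Split the code into \emph{proposals} $\Y$ and \emph{challenges} $\D$. Each challenge $D$ \emph{refutes} a set $R(D)\subset\Y$. Let $\Y^*$ be the set of proposals that no challenge refutes. A randomized policy can overlap with several proposals and several challenges at once, so we require the following.

\begin{assumption}\label{as:rich}
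For every $F\subset\Y\setminus\Y^*$ with $|F|\le k$, at least $k$ challenges $D$ satisfy $F\subset R(D)$.
\end{assumption}

With the convention that an empty maximum is $0$, define
\begin{equation}\label{eq:h}
\begin{aligned}
h_1(\mu,\nu)&=\max_{D\in\D}\Big(t_D(\nu)-\max\Big\{t_D(\mu),\ \max_{y\in\Y\setminus R(D)}t_y(\mu)\Big\}\Big),\\
h_2(\mu,\nu)&=\tau\max_{y\in\Y}t_y(\mu)\,t_y(\nu),\qquad\qquad h=\max\{h_1,h_2\}.
\end{aligned}
\end{equation}
The term $h_1$ rewards a group for playing a challenge. The reward is reduced when the population plays the same challenge, or a proposal that the challenge does not refute. The small term $h_2$ rewards agreement with the population's proposal, and serves to make the solution unique. Maxima preserve Lipschitz constants, so $h$ is a bonus by Lemma \ref{lem:overlap}(a). Since $h_1(\mu,\mu)\le0$,
\begin{equation}\label{eq:diag}
h(\mu,\mu)=\tau\max_{y\in\Y}t_y(\mu)^2\le\tau .
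\end{equation}
In particular, the diagonal does not depend on $R$.

\begin{proposition}\label{prop:challenge}
Suppose that Assumptions \ref{as:code} and \ref{as:rich} hold. In the coded model with bonus \eqref{eq:h}, every policy satisfies
\begin{equation}\label{eq:exploit}
\E(\pi)\ge1-3\tau-\max_{y\in\Y^*}t_y(\nu^\pi),
\end{equation}
and the solutions are exactly the policies $\alpha_y$ with $y\in\Y^*$. If $|\Y^*|=1$, the model is regular.
\end{proposition}
\begin{proof}
Put $\mu=\nu^\pi$ and $r=\max_{y\in\Y^*}t_y(\mu)$. Apply Assumption \ref{as:rich} to $F=\List(\mu)\cap(\Y\setminus\Y^*)$. Since $|\List(\mu)|<k$, some challenge $D\notin\List(\mu)$ refutes all of $F$. Then $t_D(\mu)=0$, and $t_y(\mu)\le r$ for every proposal $y\notin R(D)$. Hence $h(\mu,\nu^{\alpha_D})\ge1-\tau-r$. By \eqref{eq:J} and \eqref{eq:diag},
\[
J(\pi;\mu)\ge-\tau,\qquad J(\alpha_D;\mu)\le\kappa-(1-\tau-r).
\]
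As $\kappa\le\tau$, this proves \eqref{eq:exploit}.

Suppose that $\pi$ is a solution. Then $r\ge1-3\tau\ge5/8$. Let $y\in\Y^*$ attain the maximum, and put $s=s_y(\mu)=r+\tau$. By Lemma \ref{lem:overlap}(c), every other proposal $y'$ has $t_{y'}(\mu)\le2\tau<r$. Thus $h(\mu,\mu)=\tau r^2$, while $h(\mu,\nu^{\alpha_y})\ge\tau r(1-\tau)$. Using $1-\tau-r=1-s$ and Lemma \ref{lem:overlap}(e), we get
\[
0\ge J(\pi;\mu)-J(\alpha_y;\mu)\ge\tau r(1-s)-\kappa u(\pi)\ge\tau\big(r-\tfrac12\big)(1-s).
\]
So $s=1$, that is, $\pi=\alpha_y$.

Conversely, let $y\in\Y^*$ and $\mu=\nu^{\alpha_y}$. Then $t_y(\mu)=1-\tau$, and $t_{y'}(\mu)=0$ for $y'\ne y$ by Lemma \ref{lem:overlap}(c). No challenge refutes $y$, so $h_1(\mu,\cdot)\le0$ and $h(\mu,\nu)=\tau(1-\tau)t_y(\nu)$. By Lemma \ref{lem:overlap}(e) and (f),
\[
J(\pi';\mu)-J(\alpha_y;\mu)\ge\tau\big((1-\tau)^2-\tfrac12\big)\big(1-s_y(\nu^{\pi'})\big).
\]
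The right side is positive unless $\pi'=\alpha_y$. So $\alpha_y$ is the unique best response to its own distribution. The last claim follows from Proposition \ref{prop:gase}.
\end{proof}

\begin{theorem}\label{th:slice}
Let $\gamma,\theta,\eta\in(0,1)$, and suppose that $\lambda=\min(\ell,g)>0$. There are a constant $c>0$ and an action set with the following property. For arbitrarily large state spaces, there is a finite family of regular models in $\M(\ell,g)$, with common $p$ and $\mu_{\rm in}$ and with $\|f\|_\infty\le\lambda$, such that:
\begin{enumerate}
\item All the models have the same diagonal, and hence the same MFG equilibria and the same social optima.
\item On a uniformly random model of the family, any algorithm that makes at most $e^{c|\X|}$ slice queries returns a policy with $\E<(1-\eta)\lambda$ with probability at most $e^{-c|\X|}$.
\end{enumerate}
\end{theorem}
\begin{proof}
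Let $N=\lfloor(e^{m/(3q)}/(k+1))^{1/k}\rfloor$, which grows exponentially in $m$. From the code of \eqref{eq:size}, keep $N$ words as proposals and $kN^k$ other words as challenges. Label the challenges by the tuples $(y_1,\dots,y_k,j)\in\Y^k\times\{1,\dots,k\}$. For $y^*\in\Y$, let model $y^*$ have the bonus \eqref{eq:h} with
\[
R(y_1,\dots,y_k,j)=\{y_1,\dots,y_k\}\setminus\{y^*\}.
\]
Assumption \ref{as:rich} holds and $\Y^*=\{y^*\}$, so the model is regular. The first claim follows from \eqref{eq:diag}.

Consider also the reference model with $R(y_1,\dots,y_k,j)=\{y_1,\dots,y_k\}$. If $t_{y^*}(\mu)=0$, then model $y^*$ and the reference model have the same slice at $\mu$. Fix the random choices of the algorithm. Let $\mu_1,\dots,\mu_T$ be its queries and $\hat\pi$ its output on the reference model. If
\[
y^*\notin\List(\mu_1)\cup\dots\cup\List(\mu_T)\cup\List(\nu^{\hat\pi}),
\]
the algorithm also returns $\hat\pi$ on model $y^*$, where $\E(\hat\pi)\ge1-\eta$ by \eqref{eq:exploit}. The probability of success is therefore at most $k(T+1)/N$, which gives the second claim for small $c$ and large $m$.
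\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
By Proposition \ref{prop:pure}, the constant $\ell$ in Theorem \ref{th:local} is optimal for algorithms that are given an MFG equilibrium. The constant $\min(\ell,g)$ in Theorem \ref{th:slice} is optimal for algorithms that are also given a social optimum. Without this help, Proposition \ref{prop:few} shows that the constants are still optimal for point queries when $g=0$, and for slice queries when $g\le\ell$. In these two cases, for bounded costs and the fixed action set above, the number of queries needed jumps at the barrier from a constant independent of $|\X|$ to $e^{c|\X|}$. In the remaining cases we do not determine the threshold for unaided algorithms. It lies in $[\ell,\ell+g]$ for point queries, and in $[\ell,g]$ for slice queries.

The exponential order is also optimal. For any fixed precision, $\Delta^{|\X|}$ has an $L^1$ net of size $e^{O(|\X|)}$. So $e^{O(|\X|)}$ point queries determine $f$, and hence $\E$, to any fixed precision.
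\end{remark}

\subsection{The Barriers for Explicit Models}

We use three known results.
\begin{itemize}
\item Deciding whether $\exists y\,\forall z\ \psi(y,z)=1$, for a Boolean circuit $\psi$, is $\Sigma_2^p$-complete \cite{Sto}.
\item \emph{List decoding} \cite{GS}. Given $n$ distinct points of $\mathbb F_q^2$ and a degree bound $K\ge1$, one can find all polynomials of degree at most $K$ whose graphs contain more than $\sqrt{Kn}$ of the points, in time polynomial in $n$ and $q$.
\item \emph{Isolation} \cite{VV}. One can sample in polynomial time a system of affine equations over $\mathbb F_2$ in $v$ unknowns with the following property. For each nonempty subset of $\{0,1\}^v$, with probability at least $1/(8v)$ exactly one of its elements solves the system.
\end{itemize}

\begin{theorem}\label{th:complexity}
Fix rational numbers $\gamma,\theta,\eta\in(0,1)$ and $\ell,g>0$, and put $\lambda=\min(\ell,g)$.
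\begin{enumerate}
\item For explicit models of $\M(\ell,g)$, it is $\Sigma_2^p$-hard to distinguish those that have a pure solution from those in which $\E(\pi)\ge(1-\eta)\lambda$ for every policy $\pi$. This holds even under (R1), (R2) and (R3).
\item Suppose that a randomized polynomial-time algorithm with an $\mathrm{NP}$ oracle finds a policy with $\E<(1-\eta)\lambda$, with probability at least $1/2$, on every regular explicit model of $\M(\ell,g)$. Then $\Sigma_2^p=\mathrm{RP}^{\mathrm{NP}}$.
\item Suppose that a randomized polynomial-time algorithm without an oracle finds a policy with $\E<(1-\eta)\ell$, with probability at least $1/2$, on every regular explicit model of $\M(\ell,0)$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi$ be a circuit with inputs $y,z\in\{0,1\}^v$. Label the proposals by the strings $y$. Label the challenges by the tuples $D=((y_1,z_1),\dots,(y_k,z_k),j)$ with $1\le j\le k$, and put
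\[
R(D)=\{y_i:\ 1\le i\le k,\ \psi(y_i,z_i)=0\}.
\]
Then $\Y^*=\{y:\psi(y,z)=1\text{ for all }z\}$, and Assumption \ref{as:rich} holds.

Write the labels as distinct binary strings of length $K+1$, where $K=2kv+k$. Let $m=q$ be the least prime that is at least $\max\{k^3K,m_0\}$. Read each string as the coefficients of a polynomial over $\mathbb F_q$. Its word is the table of values of this polynomial, with the residue $0$ written as $q$. Distinct words agree in at most $K\le m/k^2$ positions, so Assumption \ref{as:code} holds. The sets $\X$ and $\A$ have size polynomial in $v$.

We check that $\List(\nu)$ can be computed in polynomial time for rational $\nu$. Call a state $(i,j)$ with $j\ne0$ \emph{heavy} if $\hat\nu(i,j)\ge\tau/(2m)$. Since $\sum_x\hat\nu(x)\le1/(1-\theta)$, there are at most $km$ heavy states. In the sum defining $s_w(\nu)$, the other states contribute at most $\tau/2$ in total, and each heavy state contributes at most $1/m$. So the graph of each $w\in\List(\nu)$ contains more than
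\[
\frac{\tau m}{2}\ge\frac mk\ge\sqrt{K\cdot km}
\]
heavy states. List decoding finds all such polynomials. We keep those that encode a label and have overlap above $\tau$. Only words of $\List(\mu)\cup\List(\nu)$ affect the value of $h(\mu,\nu)$ in \eqref{eq:h}, and $R(D)$ is computed by evaluating $\psi$. The model is therefore explicit, and it is constructed in polynomial time.

1. If $\Y^*\ne\emptyset$, Proposition \ref{prop:challenge} gives a pure solution. If $\Y^*=\emptyset$, then \eqref{eq:exploit} gives $\E\ge1-\eta$ for all policies. Conditions (R1)--(R3) hold by Proposition \ref{prop:gase}.

2. Replace $\psi$ by its conjunction with a random isolating system in the variables $y$, and build the model. Run the algorithm, stopping it if it exceeds its time bound. If it returns a policy $\hat\pi$, compute $\nu^{\hat\pi}$ from \eqref{eq:stat}, and then $\List(\nu^{\hat\pi})$. Use the oracle to test whether some proposal $y$ in this list satisfies $\psi(y,z)=1$ for all $z$, and accept if so.

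A false instance is never accepted. For a true instance, with probability at least $1/(8v)$ the new set $\Y^*$ is a singleton, and the model is regular. If the algorithm then succeeds, \eqref{eq:exploit} forces the element of $\Y^*$ to be in the list, and we accept. Repeating $O(v)$ times places a $\Sigma_2^p$-complete problem in $\mathrm{RP}^{\mathrm{NP}}$.

3. Given a circuit $\psi(y)$, use the same proposals and the bonus $h(\mu,\nu)=\max_{y:\psi(y)=1}t_y(\nu)$. The model is explicit and lies in $\M(1,0)$. When $\psi$ has exactly one satisfying assignment, the proof of Theorem \ref{th:local} shows that the model is regular and that \eqref{eq:miss} holds. The argument of part 2 now decides satisfiability. No oracle is needed to test the proposals in the list.
\end{proof}

The conclusion of part 2 collapses the polynomial hierarchy, because the implication $\mathrm{NP}\subset\mathrm{BPP}\Rightarrow\mathrm{PH}\subset\mathrm{BPP}$ of \cite{Zac} holds relative to any oracle.

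\begin{remark}
The constant $\lambda$ is optimal in part 1, by Proposition \ref{prop:pure}. It is also optimal in part 2. In an explicit model, $S$ and $G$ can be computed in polynomial time at rational policies, by linear algebra and linear programming. They are Lipschitz in $\pi$, with constants of polynomial bit length. An $\mathrm{NP}$ oracle thus finds approximate minimizers of both on a fine grid, by binary search. Proposition \ref{prop:pure} then gives a policy with $\E\le(1+\eta)\lambda$.
\end{remark}

\begin{remark}
Part 1 limits any repair of the Bellman equation of \cite{AFLZ}. Consider a system of conditions on unknowns of polynomial total bit length, such as tables and local distributions, that can be checked in polynomial time. Suppose that it is solvable whenever a pure solution exists, and only when some policy has $\E<(1-\eta)\lambda$. Then the problem in part 1 is in $\mathrm{NP}$, and $\Sigma_2^p=\mathrm{NP}$.
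\end{remark}

\section{Illustrations with Affine Costs}\label{sec:affine}

\subsection{The Two-state Model}

The proof of \cite[Theorem 4.16]{AFLZ} treats the Bellman equation (3) of that paper as a sufficient condition for optimality. That equation charges a change of the local distribution for one step at one state. A deviating group pays for it at all times and all states. The difference already appears in the example of \cite[Section 5]{AFLZ}, for parameters outside the range $c_l>2\gamma$ considered there.

The states are $0$ and $1$. An action selects a target state, which is reached with probability $1-\epsilon$, where $0<\epsilon<1/2$. The cost is $x+c_g\mu(0)+c_l\nu(0)$. Let $\alpha$ always target $0$, so that $\nu^\alpha(0)=1-\epsilon$ and its value function satisfies $V(1)-V(0)=1$. Changing the target at one state makes the limiting distribution uniform. In the Bellman equation, the entry of the other action thus exceeds $V(x)$ by
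\[
c_l\big(\tfrac12-(1-\epsilon)\big)+\gamma(1-2\epsilon)=(1-2\epsilon)\big(\gamma-\tfrac{c_l}{2}\big).
\]
On the other hand, if $\alpha'$ always targets $1$, then for any initial law
\[
J(\alpha;\mu)-J(\alpha';\mu)=(1-2\epsilon)(c_l-\gamma).
\]
For $\gamma<c_l<2\gamma$, the policy $\alpha$ satisfies the Bellman equation with a positive gap and is not a solution.

\subsection{A Model without Approximate Solutions}

The existence bound of Proposition \ref{prop:pure} is already sharp for agents who seek their own group and avoid the crowd. Take $\A=\X$, $p(\cdot|x,a)=\theta U+(1-\theta)\delta_a$ and
\[
f(x,a,\mu,\nu)=\frac{\lambda}{1-\theta}\big(\mu(a)-\nu(a)\big).
\]
This model is in $\M(\lambda,\lambda)$, and $J(\pi;\nu^\pi)=0$ for every $\pi$. Choose $a$ with $\nu^\pi(a)\le1/|\X|$. A group that always plays $a$ has local mass $1-\theta+\theta/|\X|$ at $a$. Hence
\[
\E(\pi)\ge\lambda\Big(1-\frac1{|\X|}\Big)\qquad\text{for every policy }\pi .
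\]

\subsection{Hardness with Two Actions}

If we give up the sharp gap and the stability conditions, codes are not needed.

\begin{proposition}
For fixed rational $\gamma,\theta\in(0,1)$, it is $\Sigma_2^p$-hard to decide whether a model has a solution. This holds for models with two actions, $p\ge\theta/|\X|$, and a cost that is affine in $(\mu,\nu)$ and given by its rational coefficients.
\end{proposition}
\begin{proof}
Let $\X=\{1,\dots,M\}\times\{*,0,1\}$, $\A=\{0,1\}$ and $\mu_{\rm in}=U$. With probability $\theta$ the next state is uniform. Otherwise $(i,*)$ moves to $(i,a)$, while $(i,0)$ and $(i,1)$ move to $(i,*)$. Then $\nu^\pi(i,*)=\bar\nu$ and $d^\pi(i,*)=\bar d$ are positive constants, independent of $i$ and $\pi$. With $\xi_i=\pi(1|(i,*))$, we have $\nu^\pi(i,1)=\theta/|\X|+(1-\theta)\bar\nu\xi_i$. So $\xi=\xi(\nu^\pi)$ for an affine map $\xi(\cdot)$.

Charge $\Lambda_i(\xi(\nu),\xi(\mu))/\bar d$ for action $1$ at $(i,*)$, with $\Lambda_i$ affine, and charge nothing elsewhere. Then $J=\sum_i\xi_i\Lambda_i(\xi,\bar\xi)$, where $\bar\xi=\xi(\mu)$. Up to terms in $\bar\xi$ alone, this realizes any quadratic polynomial $H(\xi;\bar\xi)$. A solution exists if and only if some $\bar\xi$ minimizes $H(\cdot\,;\bar\xi)$ over $[0,1]^M$.

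Given $\psi(y,z)$, build a circuit of NAND gates with an extra input $z_0$ and the output $o=z_0\wedge\neg\psi(y,z)$. Use one coordinate of $\xi$ for each input and each gate. To a gate with inputs $\xi_1,\xi_2$ and output $\xi_3$, attach the penalty
\[
\xi_1\xi_2+(3-2\xi_1-2\xi_2)(1-\xi_3).
\]
On Boolean values it is $0$ if the gate is correct, and at least $1$ otherwise. Let $\Gamma(\xi)$ be the sum of the penalties, with any square $\xi_i^2$ replaced by $\xi_i$. Put
\[
H(\xi;\bar\xi)=\Gamma(\xi)+\sum_j\big(y_j+\bar y_j-2y_j\bar y_j\big)+o\big(\bar o-\tfrac12\big)+\sum_i\xi_i(1-\xi_i).
\]
The first three terms are multilinear in $\xi$. The last is nonnegative and vanishes only at vertices. So all minimizers are Boolean, and we need only consider Boolean $\bar\xi$.

A correct computation with $y=\bar y$ and $z_0=0$ has value $0$. A vertex with an incorrect gate or with $y\ne\bar y$ has value at least $1/2$. So every minimizer is a correct computation with $y=\bar y$. If $\bar o=1$, every minimizer has $o=0$, and $\bar\xi$ is not one. If $\bar o=0$ and $\psi(\bar y,z)=0$ for some $z$, every minimizer has $o=1$, and again $\bar\xi$ is not one. If $\psi(\bar y,z)=1$ for all $z$, every correct computation $\bar\xi$ with input $\bar y$ minimizes $H(\cdot\,;\bar\xi)$. Hence a solution exists exactly when $\exists y\,\forall z\ \psi(y,z)=1$.
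\end{proof}

\appendix

\section{GASE for the Coded Models}\label{app:gase}

\begin{proof}[Proof of Proposition \ref{prop:gase}]
Fix $\phi>0$ and $\mu$. The right side of \eqref{eq:odeQ} is globally Lipschitz in $Q$, so solutions exist for all times. Put
\[
Q^\circ(x,a)=\kappa\mathbf 1_{\{a\ne0\}},\qquad Z_t=Q_t-Q^\circ,\qquad V_t(x)=\min_aQ_t(x,a),\qquad H_t(x,a)=h(\mu,\nu_{Q_t}^{x,a}).
\]
Write $\osc Z=\max Z-\min Z$ and $(pV)(x,a)=\sum_{x'}p(x'|x,a)V(x')$. Equation \eqref{eq:odeQ} becomes
\begin{equation}\label{eq:duhamel}
Z_t=e^{-t}Z_0+\int_0^te^{-(t-s)}\big(\gamma\,pV_s-H_s\big)\,ds .
\end{equation}
Since $Q^\circ\ge0$ and $Q^\circ(x,0)=0$, all the values of $V_s$, and hence of $pV_s$, lie in $[\min Z_s,\max Z_s]$.

\emph{Step 1: the oscillation becomes small.} The policies $\pi_Q^{x,a}$ and $\pi_Q$ differ only at $x$. By \eqref{eq:perturb} and Lemma \ref{lem:overlap}(b),
\[
\|\nu_Q^{x,a}-\nu^{\pi_Q}\|_1\le\frac{2(1-\theta)}{\theta m}.
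\]
Hence $\osc H_s\le2/(\theta m)\le(1-\gamma)\kappa/6$. Taking oscillations in \eqref{eq:duhamel} and applying Gronwall's lemma gives
\[
\osc Z_t\le e^{-(1-\gamma)t}\osc Z_0+\frac\kappa6 .
\]
So there is a time $t_0$ such that $\osc Z_t\le\kappa/3$ for all $t\ge t_0$. If $\|Z_0\|_\infty\le\kappa/12$, we can take $t_0=0$.

\emph{Step 2: the bonus then vanishes.} Suppose that $\osc(Q-Q^\circ)\le\kappa/3$. Then $Q(x,a)-Q(x,0)\in[2\kappa/3,4\kappa/3]$ for all $x$ and all $a\ne0$. With $\zeta=e^{-2\phi\kappa/3}$,
\[
\pi_Q(a|x)\le\frac{\zeta}{1+q\zeta^2}\le\frac1{2\sqrt q}\le\frac\tau2\qquad(a\ne0).
\]
This bound does not depend on $\phi$. By Lemma \ref{lem:overlap}(b), $s_w(\nu_Q^{x,a})\le1/m+\tau/2\le\tau$ for all $w$, $x$ and $a$. The lists of all the local distributions are empty, so $h(\mu,\nu_Q^{x,a})=0$.

\emph{Step 3: conclusion.} By Step 2, $Q^\circ$ is an equilibrium, and $H_t=0$ for $t\ge t_0$. Restart \eqref{eq:duhamel} at $t_0$ and use $\|pV_s\|_\infty\le\|Z_s\|_\infty$. Gronwall's lemma gives
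\[
\|Z_t\|_\infty\le e^{-(1-\gamma)(t-t_0)}\|Z_{t_0}\|_\infty .
\]
Thus $Q^\circ$ attracts every trajectory. It is also stable, because $t_0=0$ near $Q^\circ$. This proves (R1).

The table $Q^\circ$ does not depend on $\mu$, so \eqref{eq:odemu} is the linear equation $\dot\mu_t=\mu_tP^{\pi_{Q^\circ}}-\mu_t$. The matrix $P^{\pi_{Q^\circ}}$ contracts differences of distributions by the factor $1-\theta$ in $L^1$. Therefore $\|\mu_t-\nu^{\pi_{Q^\circ}}\|_1\le e^{-\theta t}\|\mu_0-\nu^{\pi_{Q^\circ}}\|_1$, which proves (R2). The table $Q^\circ$ has gap $\kappa$ and greedy policy $0$, which proves (R3) and the remaining claims.
\end{proof}

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

\begin{proof}
(a) The number $\hat\nu(x)$ is a nondecreasing function of $\nu(x)$ with Lipschitz constant $1/(1-\theta)$. Hence
\[
s_w(\nu)-s_w(\nu')\le\frac1{1-\theta}\sum_x(\nu(x)-\nu'(x))_+=\frac{\|\nu-\nu'\|_1}{2(1-\theta)},
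\]
and we may exchange $\nu$ and $\nu'$.

(b) The first coordinate of the state is a Markov chain that does not depend on the actions, and its invariant law is uniform. So $\sum_j\nu^\pi(i,j)=1/m$. By \eqref{eq:stat},
\[
\frac{\nu^\pi(i+1,a)-\theta/|\X|}{1-\theta}=\sum_j\nu^\pi(i,j)\,\pi(a|(i,j))\in\Big[0,\frac1m\Big].
\]
This number is therefore $\widehat{\nu^\pi}(i+1,a)$. Taking $a=w_{i+1}$ and summing over $i$ gives the formula for $s_w(\nu^\pi)$. The last assertion holds because $\nu^\pi$ has full support.

(c) By the proof of (b), $\widehat{\nu^\pi}$ has total mass $1$. The graphs of $w$ and $w'$ share at most $m/k^2$ states, each of mass at most $1/m$. So the sum of the two overlaps is at most $1+k^{-2}\le1+\tau$.

(d) Suppose that $k$ distinct words belong to $\List(\nu)$. Let $n(x)$ be the number of their graphs that contain $x$. We have $n(x)\le1+\binom{n(x)}2$ and $\sum_x\binom{n(x)}2\le\binom k2m/k^2\le m/2$. Hence
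\[
\frac2{1-\theta}\le k\tau<\sum_x\hat\nu(x)n(x)\le\sum_x\hat\nu(x)+\frac1m\sum_x\binom{n(x)}2\le\frac1{1-\theta}+\frac12,
\]
which is impossible.

(e) Since $\mu_{\rm in}=U$, the state marginal of $d^\pi$ solves $d^\pi=(1-\gamma+\gamma\theta)U+\gamma(1-\theta)d^\pi\bar P^\pi$. Comparing its series expansion with that of \eqref{eq:stat} gives
\[
d^\pi=(1-\gamma+\gamma\theta)\sum_{n\ge0}\gamma^n(1-\theta)^nU(\bar P^\pi)^n\le\sum_{n\ge0}(1-\theta)^nU(\bar P^\pi)^n=\frac{\nu^\pi}\theta .
\]
The policy $\alpha_w$ never plays $0$, so $\pi(0|x)\le1-\pi(\alpha_w(x)|x)$. By (b), $u(\pi)\le(1-s_w(\nu^\pi))/\theta$. It remains to multiply by $\kappa=\theta\tau/2$.

(f) The left side equals $\min\{1-\tau,1-s_w(\nu)\}$. The minimum of two numbers in $[0,1]$ is at least their product.
\end{proof}

\end{document}
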